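# Minimax rates for additive coefficient autoregression with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under moment conditions, each component of the additive coefficient model of Xue and Yang can be estimated at the univariate rate, and as accurately as if the other components were known. We ask how far this rate can be improved in an autoregression with infinite variance. The coefficient functions are $\beta$ times differentiable and satisfy a contraction condition. The innovations are i.i.d. with a smooth symmetric density of tail index $1<\kappa<2$, and at most one lag is both a regressor and a tuning variable. The components fall into three types, determined by the semigroup that the regressor lags generate. For their increments we prove minimax lower bounds with exponents
$$\frac{\beta}{2\beta+1},\qquad \frac{\beta(3\beta+1)}{(2\beta+1)(\kappa\beta+\beta+1)},\qquad \frac{\beta}{\kappa\beta+1}.$$
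The first and third bounds are always attained. The second is attained under a spacing condition on the lags, which cannot be omitted. For every component of the second type, knowing the other components improves the rate by a power of $n$, so the oracle property fails at every order of smoothness. All three rates occur in the lag structure that Xue and Yang fitted to the sunspot numbers.

**Keywords:** Heavy tails; Marginal integration; Minimax lower bound; Oracle property; Rate of convergence; Varying coefficient model

## 1. Introduction

Additive structure is useful in nonparametric regression because it reduces a multivariate problem to several univariate ones. The components can be estimated at the one-dimensional rate (Stone 1985). Under standard conditions, not knowing the other components even costs nothing to first order (Horowitz, Klemelä & Mammen 2006). The latter fact is called the oracle property.

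Xue & Yang (2006a) brought this structure into the functional coefficient autoregression of Chen & Tsay (1993). Given a set $L$ of linear lags and a set $S$ of tuning lags, the autoregressive form of their model is
$$Y_t=\sum_{l\in L}\alpha_l(\mathbf X_t)Y_{t-l}+\varepsilon_t,\qquad \alpha_l(\mathbf X_t)=c_l+\sum_{s\in S}\alpha_{ls}(Y_{t-s}),\tag{1.1}$$
where $\mathbf X_t=(Y_{t-s})_{s\in S}$. They showed that marginal integration estimates every $\alpha_{ls}$ at the univariate rate. A weight function lets their tuning variables have unbounded support. However, the errors must have more than two moments, and products of regressors must satisfy Cramér's condition.

Later work includes the spline estimator of Xue & Yang (2006b) and the oracle efficient estimator of Liu & Yang (2010). Lee, Mammen & Park (2012) treated a generalized model in which a variable may play both roles. Ma, Carroll, Liang & Xu (2015) established oracle efficiency with many covariates. For additive regression, Ferrere, Gamboa & Loubes (2026) studied the effect of rough design densities on minimax rates. All of this concerns finite variance, where the univariate rate $n^{-\beta/(2\beta+1)}$ cannot in general be improved (Stone 1980).

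Infinite variance is known to help in linear autoregression. Large innovations become large regressors, and tail index $\kappa<2$ gives the rate $n^{-1/\kappa}$; see Hannan & Kanter (1977) and Davis, Knight & Liu (1992). Hall, Peng & Yao (2002) studied nonparametric estimation for heavy-tailed series. We know of no minimax theory for (1.1) in this setting.

In (1.1) a large innovation, which we call a shock, has a second effect. By the time it serves as the regressor $Y_{t-l}$, it may have pushed some tuning variables far from the origin. For a component $\alpha_{ls}$ there are three possibilities.

1. The shock displaces $Y_{t-s}$ itself. In the worst case heavy tails then give no improvement.
2. The shock leaves $Y_{t-s}$ alone but displaces another tuning variable. An oracle who knows the other components attains $n^{-\beta/(\kappa\beta+1)}$, and every estimator without that knowledge is slower by a power of $n$.
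3. The shock displaces no tuning variable. Then $n^{-\beta/(\kappa\beta+1)}$ is the minimax rate.

We prove these statements for $1<\kappa<2$ under assumptions (A1)–(A3) of the Appendix. The main result is the lower bound in the second case. It is matched by an estimator when the lags satisfy a spacing condition. Without that condition the lower bound still holds, but we do not determine the exact rate.

The proof uses a rapidly oscillating nuisance function that acts as noise unless two design points nearly coincide. This device comes from lower bounds for functionals and variances; see Robins, Tchetgen Tchetgen, Li & van der Vaart (2009) and Shen, Gao, Witten & Han (2020). Here the nuisance function also drives the design, so coincidences have to be counted along a perturbed trajectory.

The sunspot specification of Xue and Yang, $L=\{1,2,3\}$ and $S=\{3,8\}$, shows all three cases. With $\beta=2$ and $\kappa=3/2$, one of its six components has minimax rate $n^{-2/5}$, one has $n^{-7/15}$, and four have $n^{-1/2}$.

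Section 2 states the results, section 3 constructs the estimators, and section 4 gives examples. The assumptions and proofs are in the Appendix.

## 2. The rates

### 2.1 Model identification

Constants can be moved between $c_l$ and $\alpha_{ls}$. We therefore fix distinct nonzero points $x,x'$ and estimate the increment
$$\theta_{ls}=\alpha_{ls}(x)-\alpha_{ls}(x').$$
It does not depend on the centering, so our lower bounds also apply to estimating the centered functions of Xue and Yang at these two points.

We require $|L\cap S|\le1$. If $j$ and $k$ were two common lags, adding $y$ to $\alpha_{jk}(y)$ and subtracting it from $\alpha_{kj}(y)$ would leave (1.1) unchanged.

### 2.2 The model

We observe $Y_1,\dots,Y_n$ from (1.1), started at zero. The parameter $\alpha=(c_l,\alpha_{ls})$ ranges over the class $\mathcal A$ in (A2): the $\beta$-th derivatives are bounded, and the absolute coefficients sum to at most $\varrho<1$. The innovation density $g$ is even and smooth, and $g(z)\asymp(1+|z|)^{-1-\kappa}$ with $1<\kappa<2$. Student and symmetric stable laws are examples. In this range the conditional mean exists and the variance does not.

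Let
$$\mathcal R_n(r)=\inf_{\hat\theta}\sup_{\alpha\in\mathcal A}P_\alpha\big(|\hat\theta-\theta_{ls}|>r\big),$$
where randomized estimators are allowed. We call $r_n$ a *lower rate* if $\liminf_n\mathcal R_n(cr_n)\ge1/4$ for some $c>0$. We call it *attainable* if $\lim_{C\to\infty}\limsup_n\mathcal R_n(Cr_n)=0$, so tuning constants may depend on the confidence level. A rate with both properties is the minimax rate. In the *oracle problem* the estimator is also given all the constants and all the functions other than $\alpha_{ls}$.

Write $\langle L\rangle$ for the set of finite sums of elements of $L$, with repetitions allowed and $0$ included. These are the delays at which a shock can reappear. The pair $(l,s)$ is of

- *type 1* if $l-s\in\langle L\rangle$;
- *type 2* if $l-s\notin\langle L\rangle$, but $l-s'\in\langle L\rangle$ for some $s'\in S$;
- *type 3* if $l-s'\notin\langle L\rangle$ for all $s'\in S$.

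The corresponding exponents are
$$\nu_1=\frac{\beta}{2\beta+1},\qquad \nu_2=\frac{\beta(3\beta+1)}{(2\beta+1)(\kappa\beta+\beta+1)},\qquad \nu_3=\frac{\beta}{\kappa\beta+1}.$$
Each of the inequalities $\nu_1<\nu_2<\nu_3$ is equivalent to $\kappa<2$.

### 2.3 Lower bounds

**Theorem 1** *Assume (A1)–(A3). If $(l,s)$ is of type $j$, then $n^{-\nu_j}$ is a lower rate. In the oracle problem, $n^{-\nu_1}$ is a lower rate for type 1, and $n^{-\nu_3}$ is a lower rate for types 2 and 3. These bounds hold even when $g$ is known.*

The exponents can be understood by counting shocks. About $nM^{-\kappa}$ shocks have size of order $M$, and each measures a value of $\alpha_l$ with error $1/M$. For type 3 it suffices to have one shock of size $h^{-\beta}$ per interval of length $h$. This gives $nh^{1+\kappa\beta}\asymp1$, and hence $\nu_3$.

For type 2, the displaced variable is spread over an interval of length $M$. Learning its component there to accuracy $1/M$ takes $M^{1+1/\beta}$ observations. These are available only up to the size given by
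$$nM^{-\kappa}=M^{1+1/\beta}.\tag{2.1}$$
For larger shocks, the unresolved part of that component is a larger source of error than the innovation. The effective sample size is therefore $nM^{2-\kappa}$, and $(nM^{2-\kappa})^{-\beta/(2\beta+1)}=n^{-\nu_2}$.

### 2.4 Upper bounds

Call $(l,s)$ *isolated* if $s>l$, $s\notin L$, and no element of $L\cup S$ lies strictly between $s-l$ and $s$.

**Theorem 2** *Assume (A1)–(A3).*

*(a) The rate $n^{-\nu_1}$ is attainable for every pair.*

*(b) The rate $n^{-\nu_2}$ is attainable for every isolated pair.*

*(c) The rate $n^{-\nu_3}$ is attainable for type 3. In the oracle problem it is attainable for types 2 and 3.*

*The estimators use the constants in (A2) and (A3), including $\beta$ and $\kappa$, but not $g$ itself.*

The two theorems settle the oracle question for all lag sets allowed by (A1).

**Corollary 1** *Under (A1)–(A3), the minimax rate of the oracle problem is attainable without the oracle if and only if $(l,s)$ is not of type 2. For an isolated pair of type 2, the minimax rate is slower than the oracle's by exactly the factor $n^{\nu_3-\nu_2}$.*

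## 3. The estimators

Let $p=\max(L\cup S)$ and $\mathbf W_t=(Y_{t-1},\dots,Y_{t-p})$, and write (1.1) as $Y_t=m(\mathbf W_t)+\varepsilon_t$. Fix a large constant $A\ge2+|x|+|x'|$. All nets are minimal nets in the supremum norm, with elements coming from $\mathcal A$.

### 3.1 Blocks and preliminary estimators

Cut the sample into a fixed number of consecutive stretches of equal length. Each step below uses a new stretch, later than those already used. Cut each stretch into blocks of $3p+1$ observations, relabelled $Y_{-2p},\dots,Y_p$.

A block is *calm* if $|Y_j|\le A$ for all $j<0$. It is an *$l$-shock block* of size $M$ if it is calm, $M\le Y_0\le2M$, and for $0<j<l$,
$$|Y_j|\le2M\ \text{ if }j\in\langle L\rangle,\qquad |Y_j|\le A\ \text{ if }j\notin\langle L\rangle.\tag{3.1}$$
A step uses the first $N$ blocks of the required kind. Here $N=\lfloor cn\rfloor$ for calm blocks and $N=\lfloor cnM^{-\kappa}\rfloor$ for shock blocks, with $c$ from Lemma A.3. If a step cannot be carried out, its output is set to zero.

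Let $\bar m$ minimize $\sum\log\cosh\{Y_0-m'(\mathbf W_0)\}$ over calm blocks, as $m'$ ranges over an $n^{-\nu_1}$-net on $[-A,A]^p$. Let $K$ be a Lipschitz kernel of order $\beta$ supported in $[-1,1]$. From new calm blocks, form the kernel density estimator $\hat g$ of the residuals $Y_0-\bar m(\mathbf W_0)$, with bandwidth $n^{-1/(2\beta+1)}$. The weight of a calm block and its estimate are
$$\omega=\prod_{j=-p}^{-1}\frac1{g(\varepsilon_j)},\qquad \hat\omega=\prod_{j=-p}^{-1}\frac1{\hat g(\hat\varepsilon_j)},\qquad \hat\varepsilon_j=Y_j-\bar m(\mathbf W_j).$$
Weighting by $\omega$ makes $\mathbf W_0$ uniform on $[-A,A]^p$.

Given data $(\mathbf z_i,R_i)$ and a tolerance $\tau$, the *counting fit* is the element $\varphi$ of a $\tau$-net that minimizes $\#\{i:|R_i-\varphi(\mathbf z_i)|>2\tau\}$.

### 3.2 Estimator for an arbitrary pair

Put $h=n^{-1/(2\beta+1)}$ and $J(y)=h^{-1}[K\{(y-x)/h\}-K\{(y-x')/h\}]$. On $[-A,A]^p$ define
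$$G(\mathbf w)=\frac{J(w_s)}{(2A)^{p-1}}\times\begin{cases}3w_l/A^2,&l\ne s,\\ 1/w_s,&l=s.\end{cases}$$
With sums over calm blocks, let
$$\hat\theta=\int G\bar m+(2A)^p\,\frac{\sum\hat\omega\,G(\mathbf W_0)\tanh\hat\varepsilon_0}{\sum\hat\omega\operatorname{sech}^2\hat\varepsilon_0}.\tag{3.2}$$
This is a robust one-step form of marginal integration (Linton & Nielsen 1995).

### 3.3 Estimator for an isolated pair

For a large constant $\Lambda$, put
$$M=\Lambda^{-1}n^{\beta/(\kappa\beta+\beta+1)},\qquad h^\beta=M^{-(3\beta+1)/(2\beta+1)}.$$
Draw $y_0$ uniformly from $[-A,A]$, independently of the data. We estimate $a_k=\alpha_{ks}-\alpha_{ks}(y_0)$ on the three windows $|y-z|\le h$, $z\in\{x,x',y_0\}$.

Start from $\hat a_k(y)=\bar m(\mathbf e_k+y\mathbf e_s)-\bar m(\mathbf e_k+y_0\mathbf e_s)$ for all $k\in L$, where the $\mathbf e_j$ are the unit vectors. Then update $\hat a_k$ for $k\in L$, $k\le l$, in increasing order.

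1. From $k$-shock blocks, compute the counting fit $\tilde m$ of $Y_k$ on $\mathbf W_k$. Use a net on $[-2M,2M]^p$ and a large constant tolerance $\tau$.

2. In new $k$-shock blocks, let $X=Y_{k-s}$, and let $\mathbf W^\circ$ be $\mathbf W_k$ with its $s$-th coordinate replaced by $y_0$. Put
$$R=\frac M{Y_0}\Big\{Y_k-\tilde m(\mathbf W^\circ)-\sum_{j\in L\setminus\{k\}}\hat a_j(X)Y_{k-j}\Big\}.$$
For each window, let $P_z$ be the polynomial of degree less than $\beta$ that minimizes
$$\sum\hat\omega\,1(|X-z|\le h)\log\cosh\{R-P(X)\}.\tag{3.3}$$
On that window set $\hat a_k=\{P_z-P_{y_0}(y_0)\}/M$.

The estimator is $\hat a_l(x)-\hat a_l(x')$. The error of $\tilde m$ does not tend to zero. After weighting, however, it shifts all three local fits by the same amount, and this shift cancels.

### 3.4 Estimator for a pair of type 3

Put $h=\Lambda n^{-1/(\kappa\beta+1)}$ and $M=h^{-\beta}$. We estimate the whole function $\alpha_l$ on $[-A,A]^S$, recursively in $l$. In an $l$-shock block let
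$$R=\frac1{Y_0}\Big\{Y_l-\sum_{k\in L:\ k<l,\ l-k\in\langle L\rangle}\hat\alpha_k(\mathbf X_l)Y_{l-k}\Big\}.\tag{3.4}$$
Let $\tilde\alpha_l$ be the counting fit of $R$ on $\mathbf X_l$ among additive functions, with tolerance $\tau=C_1/M$.

Given $\mathbf z\in[-A,A]^S$ and $s\in S$, take $\beta$ subintervals of $[-A,A]$ of length $h$, at least $h$ apart and within $2\beta h$ of $z_s$. In a new stretch, select for each subinterval the first $l$-shock block with $Y_{l-s}$ in it. Let $P_s$ be the polynomial of degree less than $\beta$ through the resulting points $(Y_{l-s},R-\tilde\alpha_l(\mathbf X_l))$. Set
$$\hat\alpha_l(\mathbf z)=\tilde\alpha_l(\mathbf z)+\sum_{s\in S}P_s(z_s).$$
A difference of two such values estimates $\theta_{ls}$.

## 4. Examples

The first two examples use the lag structures of Xue & Yang (2006a). We make no claim about the tails of their data.

### 4.1 The GNP specification

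Here $L=\{2,4\}$ and $S=\{1,8\}$. Every difference $l-s$ is odd or negative, so all four components have minimax rate $n^{-\nu_3}$.

Now add the linear lag 3. Then $(3,1)$ and $(4,1)$ are of type 1, while $(3,8)$ and $(4,8)$ are isolated and of type 2. So the oracle property can fail even when $L$ and $S$ are disjoint.

### 4.2 The sunspot specification

Here $L=\{1,2,3\}$ and $S=\{3,8\}$, and the pair $(3,8)$ is isolated. Theorems 1 and 2 give all the rates.

| $(l,s)$ | Type | Minimax rate | Oracle rate |
|---|---|---|---|
| $(3,3)$ | 1 | $n^{-\nu_1}$ | $n^{-\nu_1}$ |
| $(3,8)$ | 2 | $n^{-\nu_2}$ | $n^{-\nu_3}$ |
| $(1,3),(1,8),(2,3),(2,8)$ | 3 | $n^{-\nu_3}$ | $n^{-\nu_3}$ |

### 4.3 A pair that is not isolated

**Proposition 1** *Let $L=\{1,2\}$ and $S=\{2,3\}$, and assume (A1)–(A3). For the type 2 pair $(2,3)$, $n^{-2/\{\kappa(4-\kappa)\}}$ is a lower rate for every $\beta$.*

As $\beta\to\infty$, $\nu_2$ tends to $3/(2\kappa+2)$. This limit exceeds $2/\{\kappa(4-\kappa)\}$ because $(3\kappa-2)(\kappa-2)<0$. So Theorem 2(b) does not extend to all pairs of type 2.

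## Appendix

### A.1 Assumptions and auxiliary lemmas

**(A1)** $L$ and $S$ are finite nonempty sets of positive integers with $|L\cap S|\le1$. Equation (1.1) holds for $t\ge1$, and $Y_t=0$ for $t\le0$.

**(A2)** For an integer $\beta\ge1$ and constants $B>0$ and $0<\varrho<1$, the class $\mathcal A$ consists of all $\alpha$ with $\alpha_{ls}\in C^\beta(\mathbb R)$ and
$$\|\alpha_{ls}^{(\beta)}\|_\infty\le B,\qquad \sum_{l\in L}\Big(|c_l|+\sum_{s\in S}\|\alpha_{ls}\|_\infty\Big)\le\varrho.$$

**(A3)** The $\varepsilon_t$ are i.i.d. with an even density $g\in C^\beta(\mathbb R)$. For constants $1<\kappa<2$ and $B_0$,
$$B_0^{-1}\le(1+|z|)^{1+\kappa}g(z)\le B_0,\qquad |g'(z)|\le B_0(1+|z|)^{-2-\kappa},\qquad |g^{(\beta)}(z)|\le B_0.$$

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or $\alpha$. Statements are for large $n$, and probability bounds are uniform over $\mathcal A$. We use two standard facts.

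- On an interval of length $\ell\ge1$, the functions with $|f|\le1$ and $|f^{(\beta)}|\le B$ have an $\epsilon$-net of log-cardinality $\lesssim\ell\epsilon^{-1/\beta}$, for $\epsilon\le1$ (Kolmogorov & Tikhomirov 1959).
- A centered martingale with increments bounded by $b$ and predictable variation at most $v$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2by)\}$ (Freedman 1975).

**Lemma A.1** *Put $\Psi_{t,i}=0$ for $t<i$, $\Psi_{i,i}=1$, and $\Psi_{t,i}=\sum_l\alpha_l(\mathbf X_t)\Psi_{t-l,i}$ for $t>i$. Then $Y_t=\sum_{i=1}^t\Psi_{t,i}\varepsilon_i$. With the innovations extended to a two-sided sequence,*
$$|Y_t|\le Y_t^*:=\sum_{j\ge0}\varrho^{j/p}|\varepsilon_{t-j}|,\qquad P(Y_t^*>v)\lesssim v^{-\kappa}.$$

**Proof.** The expansion and the bound $|\Psi_{t,i}|\le\varrho^{(t-i)/p}$ follow by induction on $t$. If $Y_t^*>v$, then $|\varepsilon_{t-j}|>cv\varrho^{-j/(2p)}$ for some $j$. Sum these probabilities. ∎

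The next lemma is a version of the Hellinger process bound of Kabanov, Liptser & Shiryaev (1986).

**Lemma A.2** *Let $P,P'$ be laws of a finite random sequence. Let $H_t^2$ be one minus the Hellinger affinity of the two conditional laws of its $t$-th term, given the same past. If $P(\sum_tH_t^2>1/50)\le1/50$, then $\mathrm{TV}(P,P')\le1/2$.*

**Proof.** Put $\epsilon=1/50$. Let $P''$ use the conditional laws of $P'$ as long as $\sum_{u\le t}H_u^2\le\epsilon$, and switch to those of $P$ afterwards.

If the sum of the $H_t^2$ for two laws is surely at most $e$, their affinity is at least $1-e$. This follows by induction on the length, from $(1-H_1^2)(1-e+H_1^2)\ge1-e$. Hence $\mathrm{TV}(P,P'')\le\sqrt{2\epsilon}$.

The laws $P'$ and $P''$ agree on the event of no switch. So $\mathrm{TV}(P',P'')\le P''(\text{switch})\le\epsilon+\sqrt{2\epsilon}$. Finally, $\epsilon+2\sqrt{2\epsilon}<1/2$. ∎

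Define a law $Q$ for $(Y_{-p},\dots,Y_l)$ as follows. Take $\mathbf W_0$ uniform on $[-A,A]^p$. Independently, take $Y_0$ with density proportional to $g$ on $[M,2M]$. Generate $Y_1,\dots,Y_l$ by (1.1), and condition on (3.1).

Number the blocks of a given kind from the start of a stretch, continuing the series indefinitely if necessary. Let $E_i$ denote expectation for the $i$-th such block, given the history up to the end of the previous one. For $i=1$, condition on the history before the stretch.

**Lemma A.3** *Let $A$ be large, $M\to\infty$ and $nM^{-\kappa}\to\infty$. With probability tending to one, a stretch contains at least $cn$ calm blocks and $cnM^{-\kappa}$ $l$-shock blocks. Moreover, the following hold with predictable factors $\pi_i\asymp1$.*

*(a) For calm blocks, $E_i\{\omega F(\mathbf W_0)\}=\pi_i\int_{[-A,A]^p}F$. The conditional density of $\mathbf W_0$ is $\asymp1$ on this cube.*

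*(b) For shock blocks, $E_i\{\omega F(Y_{-p},\dots,Y_l)\}=\pi_i\{QF+O(Q|F|/M)\}$. The conditional law of $(Y_{-p},\dots,Y_l)$ has density $\asymp1$ with respect to $Q$.*

*(c) Under $Q$, the $Y_j$ with $-p\le j<l$ and $j\notin\langle L\rangle$ have joint density $\asymp1$ on the cube with side $[-A,A]$.*

*The innovation $\varepsilon_0$ of a calm block, and $\varepsilon_l$ of a shock block, has density $g$ and is independent of all that precedes it.*

**Proof.** In a calm block $|\varepsilon_j|\le2A$ for $-p\le j<0$, so $\omega\asymp1$. Condition on a history that ends with the first $p$ values of a block, all lying in $[-A,A]$. On the calm event, $\mathbf W_0$ then has density $1/\omega$. Given $\mathbf W_0$, the density of $Y_0$ on $[M,2M]$ is
$$g\{y-m(\mathbf W_0)\}=g(y)\{1+O(1/M)\},$$
by (A3).

Suppose that the restrictions hold before time $j$, where $0<j<l$. If $j\in\langle L\rangle$, then $|m(\mathbf W_j)|\le2\varrho M$, and $|Y_j|\le2M$ has conditional probability at least $1/2$. If $j\notin\langle L\rangle$, then $j-k\notin\langle L\rangle$ for every $k\in L$. In that case $|m(\mathbf W_j)|\le A$, and $Y_j$ has conditional density $\asymp1$ on $[-A,A]$. Integrating backwards in $j$ gives (c).

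Averaging over the position of the block and the conditioning history gives the identities in (a) and (b). Taking $F=1$ shows $\pi_i\asymp1$, and the density bounds follow from $\omega\asymp1$. The last assertion holds because a block is selected before the innovation in question occurs.

For the counts, choose $A$ with $P(\max_{1\le j\le p}Y_j^*\le A)\ge1/2$. By the ergodic theorem for $Y^*$, which does not depend on $\alpha$, with probability tending to one at least a third of the blocks begin with $p$ values in $[-A,A]$. Each of these is calm with conditional probability $\asymp1$, and is a shock block with conditional probability $\asymp M^{-\kappa}$. Chebyshev's inequality for the compensated counts finishes the proof. ∎

**Lemma A.4** *Let $\mathbf z_1,\dots,\mathbf z_N$ have successive conditional laws at least $c\mu$, where $\mu$ is a probability measure. Let $\tilde\varphi$ be the counting fit over a $\tau$-net, of log-cardinality at most $c\delta N/16$, for a class containing $\varphi$. Except with probability $e^{-c\delta N/16}$,*
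$$\#\{i:|R_i-\varphi(\mathbf z_i)|>\tau\}<c\delta N/4\quad\text{implies}\quad\mu(|\tilde\varphi-\varphi|>3\tau)\le\delta.$$

**Proof.** Under the premise, the net element nearest $\varphi$ has fewer than $c\delta N/4$ residuals above $2\tau$, and hence so does $\tilde\varphi$. Thus $|\tilde\varphi-\varphi|(\mathbf z_i)>3\tau$ for fewer than $c\delta N/2$ indices.

For a fixed net element that violates the conclusion, the corresponding count is stochastically larger than a binomial $(N,c\delta)$ variable. It falls below $c\delta N/2$ with probability at most $e^{-c\delta N/8}$. Take a union bound. ∎

**Lemma A.5** *Put $\zeta=n^{-\nu_1}$ and $d_n=\zeta^{2\beta/(2\beta+1)}$. Then $\sup_{[-A,A]^p}|\bar m-m|=O_P(d_n)$, and $\hat\omega-\omega=O_P(d_n)$ uniformly over calm blocks.*

**Proof.** For a net element $m'$ put $\Delta=m-m'$. The loss difference $\log\cosh(\varepsilon_0+\Delta)-\log\cosh\varepsilon_0$ is bounded in absolute value by $|\Delta|\le2A$. Since $g$ is even, Lemma A.3(a) gives it conditional mean $\asymp\|\Delta\|_2^2$ and conditional variance $\lesssim\|\Delta\|_2^2$.

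By Freedman's inequality, the sum of these differences is at least $cn\|\Delta\|_2^2$, except with probability $2e^{-cn\|\Delta\|_2^2}$. For the element nearest $m$ the sum is $O_P(n\zeta^2)$. The net has log-cardinality $\lesssim\zeta^{-1/\beta}=n\zeta^2$. A union bound gives $\|\bar m-m\|_2=O_P(\zeta)$.

Write $\bar m-m=\sum_lw_lF_l(\mathbf w)$ with $F_l$ additive. These terms are orthogonal on the cube, because for $l\notin S$ the $l$-th term is odd in $w_l$ and the others do not involve $w_l$. Next write $F_l=F_{l0}+\sum_{s\in S\setminus\{l\}}F_{ls}(w_s)$ with $\int F_{ls}=0$, where $F_{l0}$ is constant or depends only on $w_l$. This decomposition is orthogonal too.

So the univariate functions $w_lF_{l0}$ and $F_{ls}$ have $L^2$ norm $O_P(\zeta)$. On a bounded subset of $C^\beta[-A,A]$, the interpolation inequality $\|f\|_\infty\lesssim\|f\|_2^{2\beta/(2\beta+1)}$ holds. This proves the first assertion.

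Each summand of $\hat g$ has conditional mean within $C(\zeta+\sup|\bar m-m|)$ of $g$. By Freedman's inequality on a grid of mesh $n^{-2}$ and the Lipschitz property of $K$, the martingale part is $O_P(\zeta\sqrt{\log n})=o_P(d_n)$, uniformly on $[-2A,2A]$. On that interval $g$ is Lipschitz and bounded below, which gives the second assertion. ∎

### A.2 Proofs of the main results

#### A.2.1 Proof of Theorem 1

Fix a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{(-1,1)}$. In every case the null hypothesis has $\alpha_{ls}=0$, and the alternative has
$$\alpha_{ls}(y)=a\chi\{(y-x)/h\},\qquad a=\delta h^\beta,$$
where $\delta$ is a small constant and $h\to0$. The two values of $\theta_{ls}$ differ by $a$.

It suffices to show that under the null
$$E\Big(1_\Omega\sum_tH_t^2\Big)\lesssim\delta,\qquad \Omega=\Big\{\max_{1\le i\le n}|\varepsilon_i|\le n\Big\}.\tag{A.1}$$
Indeed $P(\Omega)\to1$, so Lemma A.2 applies for small $\delta$, and the usual testing bound gives $\mathcal R_n(a/3)\ge1/4$.

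Since $g$ has finite Fisher information, shifting it by $\Delta$ gives $H^2\lesssim\min(1,\Delta^2)$. Write $T_t=Y_{t-l}$ and $I_t=1(|Y_{t-s}-x|\le h)$. Note that $I_t=0$ for $t\le s$, since $x\neq0$.

*Step 1: the rate $n^{-\nu_3}$.* In types 2 and 3 we have $l\ne s$. Set all other parameters to zero, so that the $Y_t$ are i.i.d. under the null. With $h=n^{-1/(\kappa\beta+1)}$,
$$E\sum_tH_t^2\lesssim nhE\min(1,a^2\varepsilon_1^2)\lesssim nha^\kappa=\delta^\kappa.$$
Only $\alpha_{ls}$ was varied, so this bound also holds for the oracle.

*Step 2: a null model that propagates shocks.* For types 1 and 2, fix $s'\in S$ with $l-s'\in\langle L\rangle$, taking $s'=s$ in type 1. Put $Z_t=Y_{t-s'}$, and let $M$ solve (2.1).

Let $r_j$ be the probability that a random walk from $0$, with steps uniform on $L$, visits $j$. Then $r_j>0$ exactly on $\langle L\rangle$. By the renewal theorem, $r_j$ has a positive limit along the multiples of $\gcd L$ (Feller 1968, Chapter XIII). Hence $r_*=\inf_{j\in\langle L\rangle}r_j>0$. Put
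$$\lambda=\min(\varrho/2,\ r_*/2,\ 1/16),\qquad c_k=\lambda^k/|L|\quad(k\in L),\qquad \psi_j=\lambda^jr_j.$$
The $\psi_j$ are the impulse responses of the linear model with coefficients $c_k$. They satisfy
$$\psi_{j+l-s'}\ge\psi_{l-s'}\psi_j,\qquad \psi_{j'}\le\psi_j/2\quad\text{for }j'>j,\ j\in\langle L\rangle.\tag{A.2}$$

Under the null, all component functions vanish except $\alpha_{ls'}=f$, where $\|f\|_\infty\lesssim1/M$. In type 1 we take $f=0$. Every coefficient is within a factor $1\pm C/M$ of $c_k$, so
$$(1-C/M)^j\psi_j\le\Psi_{t,t-j}\le(1+C/M)^j\psi_j\le(2\lambda)^j.\tag{A.3}$$

Let $q=p+\lceil\log n\rceil$. Put $e_i=\lfloor\varepsilon_i\rfloor$ for $i\ge1$ and $e_i=0$ otherwise. Define
$$U_t=\sum_{j=0}^{q-s'}\psi_je_{t-s'-j},\qquad V_t=\max_{0\le j\le q-s'}4^j\psi_j|e_{t-s'-j}|.$$
Let $D_t$ be the second largest of the numbers $2^{i-t}|e_i|$, $t-q\le i<t$. Let $D_t^*\ge D_t$ be the second largest of the numbers $|e_i|$, $t-2q\le i<t$. We claim that on $\Omega$,
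$$|Z_t-U_t|\lesssim1+V_t/M,\qquad |Z_t|+|T_t|\lesssim1+V_t,\tag{A.4}$$
$$|T_t|\lesssim1+|Z_t|+D_t,\tag{A.5}$$
$$|T_t|\lesssim1+D_t^*\quad\text{if }|Z_t-Z_u|\le1\text{ for some }u\in[t-q,t).\tag{A.6}$$

By (A.3), rounding errors and innovations before time $t-q$ contribute $O(1)$ to $Z_t$ and $T_t$. Also $|\Psi_{t,t-j}-\psi_j|\lesssim j\psi_j/M$ for $j\le2q$. Together with the first part of (A.2), this gives (A.4).

For (A.5), let $i$ be the index of the largest number in the definition of $D_t$. Up to $O(1+D_t)$, we have $T_t=\Psi_{t-l,i}\varepsilon_i$ and $Z_t=\Psi_{t-s',i}\varepsilon_i$. By (A.2) and (A.3), $0\le\Psi_{t-l,i}\lesssim\Psi_{t-s',i}$.

For (A.6), let $i$ be the index of the largest number in the definition of $D_t^*$. Up to $O(1+D_t^*)$, we have $Z_t=\Psi_{t-s',i}\varepsilon_i$ and $Z_u=\Psi_{u-s',i}\varepsilon_i$. By (A.2) and (A.3), either $\Psi_{u-s',i}=0$ or $\Psi_{t-s',i}\le\frac23\Psi_{u-s',i}$. In both cases $\Psi_{t-s',i}\le2|\Psi_{t-s',i}-\Psi_{u-s',i}|$. Hence $|Z_t|\lesssim1+D_t^*$, and (A.5) applies.

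*Step 3: probability estimates.* Union bounds give
$$P(V_t>v)\lesssim v^{-\kappa},\qquad P(D_t>v)\lesssim v^{-2\kappa},\qquad P(D_t^*>v)\lesssim q^2v^{-2\kappa}.\tag{A.7}$$
Since $\kappa>1$, it follows that $ED_t^2\lesssim1$ and $ED_t^{*2}\lesssim q^2$.

For every real $y$ and every $v\ge cM$, we also have
$$P\big(V_t\ge v,\ |U_t-y|\le CV_t/M\big)\lesssim v^{-\kappa}/M.\tag{A.8}$$
To see this, suppose that $V_t\in[v,2v)$ and that the maximum is attained at $j$. Given the other $e_i$, the constraint on $U_t$ leaves $\lesssim v/(M\psi_j)$ possible values for $e_{t-s'-j}$. Each such value with $4^j\psi_j|e_{t-s'-j}|\ge v$ has probability $\lesssim(4^j\psi_j/v)^{1+\kappa}$. Now $\sum_j4^{j(1+\kappa)}\psi_j^\kappa<\infty$, because $\lambda\le1/16$ and $\kappa>1$. Summing over $j$ and over dyadic multiples of $v$ proves (A.8).

Let $\mathcal E$ be generated by $f$ and all the $e_i$. Given $\mathcal E$, the innovations are independent with uniformly bounded densities, because $g$ varies by a bounded factor on unit intervals. Therefore
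$$E(I_t\mid\mathcal E)\lesssim h.\tag{A.9}$$
If $s'\ne s$, $t-u>q$ and $b>0$, then also
$$P\big(I_t+I_u\ge1,\ |Z_t-Z_u|\le2b\mid\mathcal E\big)\lesssim hb.\tag{A.10}$$
Indeed, each of the conditions $I_t=1$, $I_u=1$ and $|Z_t-Z_u|\le2b$ confines one innovation to a short interval determined by earlier ones. The last condition concerns time $t-s'$, which differs from both $t-s$ and $u-s$.

*Step 4: type 1.* Here $I_t=1$ implies $|Z_t|\lesssim1$. By (A.5), (A.7) and (A.9), the left side of (A.1) is $\lesssim nha^2$. This equals $\delta^2$ for $h=n^{-1/(2\beta+1)}$. Again only $\alpha_{ls}$ was varied.

*Step 5: the mixture for type 2.* Put $b=M^{-1/\beta}$ and $h=(nM^{2-\kappa})^{-1/(2\beta+1)}$. Then
$$nb=M^{1+\kappa},\qquad nha^2M^{2-\kappa}=\delta^2,\qquad h^\beta=n^{-\nu_2}.\tag{A.11}$$
Under both hypotheses let
$$f(z)=\frac{\delta_0}M\sum_{j\in\mathbb Z}\xi_j\,\chi(z/b-j),$$
where the $\xi_j$ are i.i.d. with density $\cos^2(\pi y/2)$ on $[-1,1]$. For a small fixed $\delta_0$, both priors are supported in $\mathcal A$.

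We enlarge the data, which can only make testing easier. Just before generating $Y_t$, draw those $\xi_j$ with $|Z_t/b-j|<1$ that have not yet been drawn. Let $j_t$ be an integer nearest to $Z_t/b$, so that $\chi(Z_t/b-j_t)=1$. If $|Z_t|\ge M$ and $\xi_{j_t}$ is drawn at time $t$, put
$$\sigma_{j_t}=(M/\delta_0)\,a\chi\{(Y_{t-s}-x)/h\}.$$
For every other draw put $\sigma_j=0$. Record $\xi_j$ under the null, and record $\xi_j+\sigma_j$ under the alternative.

Fix a common recorded past. The two laws of a new record differ by the shift $\sigma_j$. This costs $H^2\lesssim\sigma_j^2$, since the square root of the prior density is Lipschitz with compact support. Given the new records, the two laws of $Y_t$ differ by the shift
$$\Delta_t=T_t\Big[a\chi\{(Y_{t-s}-x)/h\}-\frac{\delta_0}M\sum_j\sigma_j\chi(Z_t/b-j)\Big],\qquad |\Delta_t|\le3a|T_t|.$$

For $u<t$, define the coincidence event
$$C_{ut}=\big\{|Z_t-Z_u|\le2b,\ \ \max(|Z_t|,|Z_u|)\ge M,\ \ I_t+I_u\ge1\big\}.$$
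Suppose that no $C_{ut}$ with $u<t$ occurs. Then no earlier nonzero $\sigma_j$ enters $\Delta_t$. If $I_t=0$, it follows that $\Delta_t=0$. If $I_t=1$ and $|Z_t|\ge M$, then $\xi_{j_t}$ is new, and $\Delta_t=0$ by the choice of $\sigma_{j_t}$.

The Hellinger sum for the enlarged data is therefore at most a constant times
$$a^2\sum_tI_t\big\{M^21(|Z_t|\ge M)+T_t^21(|Z_t|<M)\big\}+a^2\sum_{u<t}T_t^21(C_{ut}).\tag{A.12}$$

*Step 6: the expectation of (A.12) on $\Omega$.* By (A.4) and (A.5), the expression in braces is $\lesssim1+\min(V_t,M)^2+D_t^2$. By (A.7) and (A.9), the first sum contributes $\lesssim nha^2M^{2-\kappa}$.

By (A.6), (A.7) and (A.9), the pairs with $t-u\le q$ contribute $\lesssim nha^2q^3$, which is of smaller order.

Now let $t-u>q$. Then $(U_t,V_t,D_t)$ is independent of $(U_u,V_u)$. Write $V_-$ and $V_+$ for the smaller and the larger of $V_t,V_u$. On $C_{ut}\cap\Omega$, (A.4) and (A.5) give
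$$V_-\gtrsim|Z_t|\gtrsim M,\qquad |U_t-U_u|\le CV_+/M,\qquad T_t^2\lesssim V_-^2+D_t^21(D_t>M).$$
Apply (A.8) at the time that carries $V_+$, conditionally on the variables at the other time. With (A.7), this gives for $v\ge cM$
$$P\big(V_-\ge v,\ |U_t-U_u|\le CV_+/M\big)\lesssim v^{-2\kappa}/M.$$
All these variables are $\mathcal E$-measurable. So (A.10) and a dyadic sum over $v$, which converges because $\kappa>1$, yield
$$E\{T_t^21(C_{ut}\cap\Omega)\}\lesssim hb\Big[M^{1-2\kappa}+P(V_u\ge cM)\,E\{D_t^21(D_t>M)\}\Big]\lesssim hbM^{1-2\kappa}.$$
In the last step we used that the second term in brackets is $\lesssim M^{2-3\kappa}\le M^{1-2\kappa}$.

These pairs thus contribute $\lesssim n^2a^2hbM^{1-2\kappa}=nha^2M^{2-\kappa}$. By (A.11), the total is $\lesssim\delta^2$. This proves (A.1). ∎

#### A.2.2 Proof of Theorem 2

*Part (a).* We first check that $\int Gm=\int J\alpha_{ls}$. If $l\ne s$, a term of $m$ integrates to zero against $G$ unless it involves both $w_s$ and $w_l$. By (A1), the only such term is $\alpha_{ls}(w_s)w_l$. If $l=s$, the terms with a regressor $w_k$, $k\ne s$, are odd in $w_k$. Among the remaining terms only $\alpha_{ss}(w_s)w_s$ survives, because $\int J=0$. Hence
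$$\int Gm=\theta_{ls}+O(h^\beta),\qquad \int|G|\lesssim1,\qquad \int G^2\lesssim1/h.$$

Put $\gamma=E\operatorname{sech}^2\varepsilon_1>0$. Since $g$ is even, $E\tanh(\varepsilon_1+y)=\gamma y+O(y^2)$. By Lemmas A.3(a) and A.5, the numerator in (3.2) equals
$$\sum_i\pi_i\Big\{\gamma\int G(m-\bar m)+O_P(d_n^2)\Big\}+O_P\big(\sqrt{n/h}\big).$$
The denominator equals $\gamma(2A)^p\sum_i\pi_i\{1+O_P(d_n)\}$. Therefore
$$\hat\theta-\theta_{ls}=O_P\{h^\beta+d_n^2+(nh)^{-1/2}\}=O_P(n^{-\nu_1}).$$

*Part (b).* Put $\eta=Mh^\beta=M^{-\beta/(2\beta+1)}$. The choices in subsection 3.3 give
$$N\asymp\Lambda^{\kappa+1+1/\beta}M^{1+1/\beta},\qquad (Nh)^{-1/2}+M^{-1}+d_n=O(\eta).\tag{A.13}$$
Fix a small $\delta>0$. We show by induction on $k\in L$, $k\le l$, that the updated estimator satisfies $\hat a_k-a_k=O_P(h^\beta)$ uniformly on the three windows, outside an event of probability $C\delta+o(1)$. The windows lie in $[-A,A]$ with probability tending to one.

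Let $Q$ be the law for $k$-shock blocks. The variable $X=Y_{k-s}$ is a coordinate of $\mathbf W_0$, because $s>k$. It does not enter the equations for $Y_1,\dots,Y_{k-1}$, because no lag lies strictly between $s-k$ and $s$. Thus, under $Q$, $X$ is uniform on $[-A,A]$ and independent of $\varepsilon_k$ and the other coordinates of $\mathbf W_k$ jointly.

Choose $\tau\ge1$ with $P(|\varepsilon_1|>\tau)\le\min(c\delta/8,1/20)$, where $c$ is the lower density bound in Lemma A.3(b). A $\tau$-net for $m$ on $[-2M,2M]^p$ has log-cardinality $\lesssim M^{1+1/\beta}$. For large $\Lambda$, Lemma A.4 and the law of large numbers therefore give $Q(|\tilde m-m|>3\tau)\le\delta$, with probability tending to one.

Define
$$U=\frac M{Y_0}\{\varepsilon_k+m(\mathbf W^\circ)-\tilde m(\mathbf W^\circ)\}.$$
By Markov's inequality in $y_0$, we have $Q(|U|\le4\tau)\ge0.9$ outside a further event of probability $20\delta$. Condition on such $\tilde m$ and $y_0$. The equation $Q\tanh(U-\mu)=0$ then has a unique root, and $|\mu|\le4\tau+1$. Moreover, $U$ is independent of $X$ under $Q$.

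Since $s\notin L$,
$$m(\mathbf W_k)=m(\mathbf W^\circ)+\sum_{j\in L}a_j(X)Y_{k-j},\qquad a_j(y)=m(\mathbf e_j+y\mathbf e_s)-m(\mathbf e_j+y_0\mathbf e_s).$$
For $j>k$ we have $|Y_{k-j}|\le A$, and $\hat a_j-a_j=O_P(d_n)$ by Lemma A.5. For $j<k$ we have $|Y_{k-j}|\le2M$, and the induction hypothesis applies. Let $P_z^*$ be $\mu$ plus the Taylor polynomial of $Ma_k$ at $z$, of degree $\beta-1$. Uniformly over the blocks with $|X-z|\le h$,
$$R-P_z^*(X)=U-\mu+O_P(\eta).$$

Parametrize polynomials by their coefficients in $\mathbf v=(\{(X-z)/h\}^j)_{0\le j<\beta}$. The window contains $O_P(Nh)$ blocks. Up to sign and an error $O_P(Nh\eta)$, the gradient of (3.3) at $P_z^*$ is therefore
$$\sum\omega F,\qquad F=1(|X-z|\le h)\,\mathbf v\tanh(U-\mu).$$
Independence gives $QF=0$. By Lemma A.3(b), each summand has conditional mean $O(h/M)$ and conditional variance $O(h)$. By (A.13), the gradient is $O_P(Nh\eta)$.

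With probability tending to one, the Hessian of (3.3) on the unit ball about $P_z^*$ is at least a positive constant times
$$\sum1(|X-z|\le h,\ |U|\le4\tau)\,\mathbf v\mathbf v^T.$$
The conditional mean of each summand has smallest eigenvalue $\gtrsim h$, and the martingale part is $O_P(\sqrt{Nh})$. So the smallest eigenvalue of the Hessian is at least of order $Nh$. By convexity, $P_z-P_z^*=O_P(\eta)$ on the window.

Finally $P_{y_0}^*(y_0)=\mu$, so $\hat a_k-a_k=O_P(\eta/M)=O_P(h^\beta)$. This completes the induction. Since $\delta$ is arbitrary and $h^\beta$ is a constant multiple of $n^{-\nu_2}$, part (b) follows.

*Part (c).* Type 3 is a property of $l$ alone. We prove by induction on $l$ that, for each $\epsilon>0$, the constants can be chosen so that
$$\sup_{\mathbf z\in[-A,A]^S}P\{|\hat\alpha_l(\mathbf z)-\alpha_l(\mathbf z)|>C_\epsilon n^{-\nu_3}\}\le\epsilon.\tag{A.14}$$
Every $k$ in (3.4) is of type 3, since $k-s\in\langle L\rangle$ would imply $l-s\in\langle L\rangle$. By Lemma A.3, $\mathbf X_l$ has conditional density $\asymp1$ on $[-A,A]^S$. The regressors omitted from (3.4) are bounded by $A$, so
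$$|R-\alpha_l(\mathbf X_l)|\le2\sum_k|\hat\alpha_k-\alpha_k|(\mathbf X_l)+(A+|\varepsilon_l|)/M,$$
with the sum over the same $k$ as in (3.4).

Let $\delta_1>0$. The induction hypothesis and Fubini's theorem let us choose the earlier estimators and $C_1\ge1$ so that the right side exceeds $\tau=C_1/M$ with probability at most $\delta_1$, for any $\Lambda\ge1$. This applies to each numbered block. It also applies to each block selected for interpolation, since the conditional law of its $\mathbf X_l$ is at most a constant times the uniform law on the corresponding slab.

The net has log-cardinality $\lesssim M^{1/\beta}=1/h$, while $Nh\asymp\Lambda^{\kappa\beta+1}$. Given $\delta>0$, take $\Lambda$ large and apply Lemma A.4 with the uniform law. Write $F=\alpha_l-\tilde\alpha_l=\sum_sF_s$. Outside an event of probability $C\delta_1/\delta+o(1)$, we have $|F|\le3\tau$ except on a fraction $\delta$ of the cube. Also, every subinterval receives a block, except with probability $C\exp(-c\Lambda^{\kappa\beta+1})$.

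Let $\mathbf y$ be an auxiliary independent uniform point of the cube. For a block selected in direction $s$, let $\mathbf X'$ be $\mathbf X_l$ with its coordinate $s$ replaced by $y_s$. Then
$$F(\mathbf X_l)=F_s(Y_{l-s})-F_s(y_s)+F(\mathbf X').$$
Given $\tilde\alpha_l$, the point $\mathbf X'$ has a bounded density. So, outside a further event of probability $C(\delta+\delta_1)$, we have $|F(\mathbf y)|\le3\tau$, and every interpolated value is within $4\tau$ of $F_s(Y_{l-s})-F_s(y_s)$.

The Lagrange coefficients are bounded and $h^\beta\le\tau$. Hence $P_s(z_s)=F_s(z_s)-F_s(y_s)+O(\tau)$. Summing over $s$ gives
$$\hat\alpha_l(\mathbf z)=\tilde\alpha_l(\mathbf z)+F(\mathbf z)-F(\mathbf y)+O(\tau)=\alpha_l(\mathbf z)+O(\tau).$$
Choosing $\delta$, then $\delta_1$, then $\Lambda$ proves (A.14).

In the oracle problem for types 2 and 3, subtract the known terms from $Y_l$ in an $l$-shock block and divide by $Y_0$. This leaves $\alpha_{ls}(Y_{l-s})+\varepsilon_l/Y_0$. Since $l-s\notin\langle L\rangle$, Lemma A.3 gives $Y_{l-s}$ a conditional density $\asymp1$ on $[-A,A]$. Interpolation near $x$ and $x'$, with the same $h$ and $M$, therefore has error $O_P(h^\beta)$ outside an event of probability $C\exp(-c\Lambda^{\kappa\beta+1})+o(1)$. ∎

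#### A.2.3 Proof of Proposition 1

Choose a smooth $f$ with $f(x)\ne f(x')$, $\|f\|_\infty\le\varrho/2$ and $\|f^{(\beta)}\|_\infty\le B/2$. Under the null, $\alpha_{12}=f$ and all other parameters vanish. Under the alternative, $\alpha_{12}=f+a\{1-\chi(\cdot/M)\}$ and $\alpha_{23}=-af$, where $a\to0$ and $M=a^{\kappa/2-1}$. Both lie in $\mathcal A$, and the values of $\theta_{23}$ differ by a fixed multiple of $a$.

Under the null, $Y_{t-1}=f(Y_{t-3})Y_{t-2}+\varepsilon_{t-1}$ for $t\ge2$. So the two conditional means differ by
$$\Delta_t=a\{1-\chi(Y_{t-2}/M)\}\varepsilon_{t-1}-a\chi(Y_{t-2}/M)f(Y_{t-3})Y_{t-2}.$$
By Lemma A.1 and the independence of $\varepsilon_{t-1}$ and $Y_{t-2}$,
$$E\min(1,\Delta_t^2)\lesssim M^{-\kappa}a^\kappa+a^2M^{2-\kappa}=2a^{\kappa(4-\kappa)/2}.$$
Take $a=\delta n^{-2/\{\kappa(4-\kappa)\}}$ with $\delta$ small, and apply Lemma A.2. ∎
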